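# Feedback cycles and the existence of equilibria without convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study continuous games on a finite directed graph in which each strategy space is either a contractible compact polyhedron of bounded dimension or an arbitrary compact metric space. We determine exactly how many cohomology groups of each player's best-reply sets must vanish for all such games to have a pure Nash equilibrium. The answer is the largest number of cycles through that player which the dimension bounds allow. The proof rests on a new fixed point principle. As an application, we obtain approximate pure equilibria in games with nonlinear aggregates and payoffs Lipschitz in them, with an error depending only on the Lipschitz constant and the largest total influence of one player.

&nbsp;

The basic topological existence theorem for equilibria is due to Debreu ([6]) and rests on the Eilenberg–Montgomery theorem ([7]). It gives a Nash equilibrium when the payoffs are continuous, the strategy spaces are contractible compact polyhedra and the best-reply sets are contractible. Contractibility can be relaxed to acyclicity, and acyclicity is needed only up to a degree fixed by the dimension of the whole domain (see [3], [8] and, for a recent treatment of games, [4]). These conditions take no account of who observes whom.

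In [13], Ricceri proved a minimax theorem which asks much less. Its compact case reads as follows. Let $X$ be any compact metric space, $I$ a compact interval and $f:X\times I\to{\bf R}$ a continuous function. If the set of global minima of each $f(\cdot,\lambda)$ and the set of global maxima of each $f(x,\cdot)$ are connected, then $f$ has a saddle point. He also showed that $I$ cannot be replaced by a circle. This raises two questions. Which players can be given an arbitrary strategy space? For which players is connectedness enough?

Here we answer both questions, for any finite number of players, when each strategy space is either an arbitrary compact metric space or a contractible compact polyhedron of bounded dimension. The answers depend on the cycles along which a player's choice can come back to him.

Fix a field $\mathbb K$, and let $\tilde H^q$ denote reduced Čech cohomology with coefficients in $\mathbb K$. A compact metric space is *acyclic below $k$* if it is non-empty and its groups $\tilde H^q$ vanish for $0\le q<k$. Thus "acyclic below $0$" means non-empty, and "acyclic below $1$" means non-empty and connected.

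A *network* is a finite directed graph $(N,E)$, with $E\subseteq N\times N$, together with a *capacity* $d_i\in\{1,2,\dots,\infty\}$ for each $i\in N$. An arc $(j,i)$ means that $i$ observes $j$. Cycles are directed and visit no vertex twice, and a loop counts as a cycle.

A *packing* is a finite list of cycles, possibly empty and possibly with repetitions, such that the number $s_i$ of its members passing through $i$ is at most $d_i$, for each $i$. The *feedback number* $m_i$ is the supremum of $s_i$ over all packings. By Menger's theorem, $m_i$ is also the least total capacity of a set of vertices meeting every cycle through $i$. All the $m_i$ are finite if and only if every cycle contains a vertex of finite capacity.

A family $(X_i)_{i\in N}$ of non-empty compact metric spaces is *admissible* if, whenever $d_i<\infty$, the space $X_i$ is homeomorphic to a contractible compact polyhedron of dimension at most $d_i$. For instance, it may be a compact convex subset of ${\bf R}^{d_i}$. Nothing is required when $d_i=\infty$. We put
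$$X=\prod_{i\in N}X_i,\qquad P(i)=\{j:(j,i)\in E\},\qquad Z_i=\prod_{j\in P(i)}X_j,$$
an empty product being a point. The projection of $x\in X$ on $Z_i$ is denoted by $x_{P(i)}$.

A *game* on a network without loops consists of an admissible family and of continuous functions $u_i:X_i\times Z_i\to{\bf R}$. The *best-reply sets* of $i$ are the sets of global maxima of the functions $u_i(\cdot,z)$, $z\in Z_i$. An *equilibrium* is a point $x\in X$ such that $x_i$ maximizes $u_i(\cdot,x_{P(i)})$ for every $i$.

Let $Z,Y$ be compact metric spaces. A *tower of height $m$* from $Z$ to $Y$ is a sequence of multifunctions $F^0,\dots,F^m:Z\to2^Y$, with closed graphs and non-empty values, having the following property. For all $z\in Z$ and $0\le q<m$, one has $F^q(z)\subseteq F^{q+1}(z)$, and this inclusion induces the zero map on $\tilde H^q$.

Finally, suppose that one or more multifunctions on $Z_i$ are given for each $i$. An arc $(j,i)$ is *idle* at $x\in X$ if $x_{P(i)}$ has a neighbourhood $U$ such that each of these multifunctions takes the same value at any two points of $U$ differing only in the $j$-th coordinate. Otherwise, the arc is *active* at $x$.

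We can now state the two main theorems.

**THEOREM 1.** - *Consider a network without loops and non-negative integers $k_i$, $i\in N$. The following are equivalent:*

*$(a_1)$ $m_i\le k_i$ for every $i\in N$;*

*$(b_1)$ every game on the network in which, for each $i$, all best-reply sets of $i$ are acyclic below $k_i$ has an equilibrium.*

*Moreover, if $(a_1)$ fails, then $(b_1)$ fails for a game with finite-dimensional convex strategy sets and quadratic payoffs, in which all players but one have unique best replies.*

**THEOREM 2.** - *Consider a network, loops being allowed, whose feedback numbers are all finite, and an admissible family $(X_i)$. For each $i$, let $F_i^0,\dots,F_i^{m_i}$ be a tower from $Z_i$ to $X_i$.*

*Then there exist $x\in X$ and a packing, all of whose arcs are active at $x$, such that*
$$x_i\in F_i^{s_i}(x_{P(i)})\qquad\text{for all } i\in N,$$
*where $s_i$ is the number of cycles of the packing passing through $i$.*

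**REMARK 1.** - Take two players who observe each other, with capacities $\infty$ and $1$ and payoffs $-f$ and $f$. Then $m_1=m_2=1$, and Theorem 1 gives Ricceri's theorem as stated above. The non-compact Theorem 2 of [13] is not covered. If both capacities are infinite, so are the feedback numbers, and Ricceri's example on the circle shows that even unique best replies do not suffice.

For a larger example, take two groups $A,B$ of $n\ge2$ players each and two further players $p,t$. Give $p$ infinite capacity and everybody else capacity $1$. Within each group, all players observe one another. In addition, $p$ observes $A$, the members of $B$ observe $A$ and $p$, the player $t$ observes $B$, and the members of $A$ observe $t$. Every cycle through $p$ contains $t$. So all feedback numbers equal $1$, and connected best-reply sets guarantee an equilibrium, whatever $n$ and $X_p$ are. If just one member of $A$ also observes one member of $B$, then $m_p=2$ and the guarantee is lost.

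**REMARK 2.** - Every packing is needed in Theorem 2. Given a packing $\Gamma_1,\dots,\Gamma_r$, put $L_i=\{l:i\in\Gamma_l\}$ and $X_i=[-1,1]^{L_i}$. For $l\in L_i$, let $x^-_{i,l}$ be the $l$-th coordinate of the predecessor of $i$ on $\Gamma_l$. Choose signs $\eta_{i,l}=\pm1$ whose product along each $\Gamma_l$ is $-1$. Let $F_i^q(x_{P(i)})$ be the $q$-skeleton of the face of $X_i$ on which the function $v\mapsto\sum_l\eta_{i,l}x^-_{i,l}v_l$ is maximal. These multifunctions form towers.

Suppose that $x_i\in F_i^{q_i}(x_{P(i)})$ for all $i$. A non-zero coordinate would propagate around its cycle and return with the opposite sign. Hence $x=0$, which forces $q_i\ge s_i$ for all $i$.

Bounds of a related kind, on the number of points used in convex combinations, occur in linear and multilinear settings. Examples are the Shapley–Folkman lemma ([14]) and the study of generic finite games on graphs ([5]).

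Approximating a multifunction by chain maps is a classical method, going back to [7] and [3]. The new step is to approximate each player separately and to compose the resulting maps along the network. The dimensions of the cells in a non-zero term of the trace then form a circulation.

We use three standard facts, for which we refer to [12]. All chains have coefficients in $\mathbb K$. A chain map is *augmented* if it preserves the sum of the coefficients of $0$-chains.

**THEOREM A** (acyclic carriers). - *Let $L,L'$ be finite regular cell complexes. To each cell $\sigma$ of $L$ assign an acyclic subcomplex $\Lambda(\sigma)$ of $L'$, with $\Lambda(\tau)\subseteq\Lambda(\sigma)$ whenever $\tau$ is a face of $\sigma$. Then every augmented chain map carried by $\Lambda$ and defined on a possibly empty subcomplex of $L$ extends to an augmented chain map on $L$ carried by $\Lambda$.*

**THEOREM B** (Hopf trace formula). - *If $T$ is an augmented chain map of the chain complex of a finite acyclic cell complex into itself, then $\sum_q(-1)^q\,{\rm tr}\,T_q=1$.*

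**PROPOSITION A** (continuity). - *If $A$ is the intersection of a decreasing sequence of non-empty compact metric spaces $A_\nu$, then $\tilde H^q(A)$ is the direct limit of the groups $\tilde H^q(A_\nu)$.*

By an *ambient space* we mean either a contractible compact polyhedron with a fixed triangulation, or the Hilbert cube $[0,1]^{\bf N}$. Its *cells of level $\nu$* are defined as follows.

- For a polyhedron, they are the closed simplices of the $\nu$-th barycentric subdivision.
- For the Hilbert cube, they are the sets $c\times[0,1]\times[0,1]\times\cdots$, where $c$ is a closed face of the subdivision of $[0,1]^\nu$ into cubes of side $2^{-\nu}$. The dimension and the faces of such a cell are, by definition, those of $c$.

In both cases, each level is a finite cover refining the preceding one, and the diameters of the cells tend to $0$. The level being understood, $C(Q)$ denotes the cellular chain complex of the ambient space $Q$. It is finite-dimensional and acyclic. The Čech cohomology of a union of cells is the dual of its cellular homology, computed at that level or at any higher one.

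In a finite product of ambient spaces we use product cells, the tensor product of the chain complexes, and the maximum metric. We write $B(A,r)$ for the open $r$-neighbourhood of $A$, and $|\xi|$ for the union of the cells occurring in a chain $\xi$.

The following approximation result is the main technical step.

**PROPOSITION 1.** - *Let $Q$ and $Q_j$ ($j\in J$, with $J$ finite) be ambient spaces, and let $X_j\subseteq Q_j$ be non-empty and compact. Put $R=\prod_jQ_j$ and $Z=\prod_jX_j$. Let $F^0,\dots,F^m$ be a tower from $Z$ to $Q$, and let $\varepsilon>0$.*

*Then there is $\delta>0$ such that, at every sufficiently high level, there is an augmented chain map $\phi:C(R)\to C(Q)$ with the following properties, for each cell $\tau=\prod_j\tau_j\subseteq B(Z,\delta)$ of dimension $q\le m$:*

*$(i)$ there is $z\in Z$ such that $\tau\subseteq B(z,\varepsilon)$ and $|\phi(\tau)|\subseteq B(F^q(z),\varepsilon)$;*

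*$(ii)$ if, for some $j$, one has $\dim\tau_j>0$ and each of $F^0,\dots,F^m$ takes the same value at any two points of $Z\cap B(\tau,\varepsilon)$ differing only in the $j$-th coordinate, then $\phi(\tau)=0$.*

PROOF. We first choose numbers $\varepsilon=\varepsilon_m>\dots>\varepsilon_0>0$. Suppose that $\varepsilon_{q+1}$ has been chosen, and fix $z\in Z$.

For a compact set $A\subseteq Q$, let $A[\nu]$ be the union of the cells of level $\nu$ which meet $A$. These sets are closed neighbourhoods of $A$, and they decrease to $A$. Take $\nu$ so large that
$$V_z:=F^{q+1}(z)[\nu]\subseteq B(F^{q+1}(z),\varepsilon_{q+1}).$$
The map $\tilde H^q(V_z)\to\tilde H^q(F^q(z))$ is zero, since it factors through $\tilde H^q(F^{q+1}(z))$, and its domain is finite-dimensional. By Proposition A, there is $\mu\ge\nu$ such that $\tilde H^q(V_z)\to\tilde H^q(U_z)$ is zero, where $U_z=F^q(z)[\mu]$. By duality, at every level not less than $\mu$, each reduced $q$-cycle in $U_z$ bounds in $V_z$.

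Since $F^q$ is upper semicontinuous, there is $r_z\in\,]0,\varepsilon_{q+1}/2[$ such that
$$B(F^q(z'),r_z)\subseteq U_z\qquad\text{for all } z'\in Z\cap B(z,2r_z).\tag{1}$$
Choose a finite set $S_q\subseteq Z$ such that the balls $B(z,r_z)$, $z\in S_q$, cover $Z$. Put $\varepsilon_q=\frac12\min_{z\in S_q}r_z$.

Now put $\delta=\varepsilon_0/2$. Work at any level so high that all cells of $R$ and $Q$ have diameter less than $\delta$, and all the sets $U_z,V_z$ with $z\in S_q$, $q<m$, are unions of cells.

Call a cell of $R$ *near* if it lies in $B(Z,\delta)$ and has dimension at most $m$. The near cells form a subcomplex, and each of them lies in $B(w,\varepsilon_0)$ for some $w\in Z$. For a near cell $\tau$ of dimension $q$, consider the non-empty family of sets
$$\mathcal F(\tau)=\{F^q(z):z\in Z,\ \tau\subseteq B(z,\varepsilon_q)\}.$$

Fix a well-ordering of the chains of $Q$ in which $0$ comes first. By induction on $q$, define $\phi(\tau)$ as the first $q$-chain $\xi$ such that
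$$\partial\xi=\phi(\partial\tau)\qquad\text{and}\qquad|\xi|\subseteq B(A,\varepsilon_q)\ \text{ for some }A\in\mathcal F(\tau).\tag{2}$$
For $q=0$, the first condition is replaced by the requirement that the coefficients of $\xi$ have sum $1$.

We check that such a chain exists. For $q=0$, take a $0$-dimensional face of a cell meeting a member of $\mathcal F(\tau)$.

Next, let $\tau$ be a near cell of dimension $q+1$. Choose $w\in Z$ with $\tau\subseteq B(w,\varepsilon_0)$, and then $z\in S_q$ with $w\in B(z,r_z)$. For each $q$-dimensional face $\tau'$ of $\tau$, there is $z'\in Z$ such that
$$\tau'\subseteq B(z',\varepsilon_q),\qquad|\phi(\tau')|\subseteq B(F^q(z'),\varepsilon_q).$$
The distance from $z'$ to $w$ is less than $\varepsilon_q+\varepsilon_0\le r_z$. Hence $(1)$ gives $|\phi(\tau')|\subseteq U_z$. So $\phi(\partial\tau)$ is a reduced $q$-cycle in $U_z$, and it bounds a chain $\xi$ in $V_z$. Since
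$$\tau\subseteq B(z,\varepsilon_0+r_z)\subseteq B(z,\varepsilon_{q+1}),$$
we have $F^{q+1}(z)\in\mathcal F(\tau)$. Thus $\xi$ satisfies $(2)$ in dimension $q+1$.

This defines $\phi$ on the near cells, and $(i)$ holds. As $C(Q)$ is acyclic, Theorem A extends $\phi$ to all of $C(R)$.

It remains to prove $(ii)$. Let $\tau$ and $j$ be as in that statement, and take $w\in Z$ with $\tau\subseteq B(w,\varepsilon_0)$. Write the faces of $\tau$ as $\alpha\times\beta$, where $\alpha$ is a face of $\tau_j$ and $\beta$ is a face of the product of the other factors.

Let $\alpha,\alpha'$ be $0$-dimensional, and put $q=\dim\beta$. Suppose that $z\in Z$ and $\alpha\times\beta\subseteq B(z,\varepsilon_q)$. Replacing $z_j$ by $w_j$, we get $z'\in Z$ with $\alpha'\times\beta\subseteq B(z',\varepsilon_q)$. Both $z$ and $z'$ lie in $B(\tau,\varepsilon)$, so $F^q(z)=F^q(z')$. By symmetry, $\mathcal F(\alpha\times\beta)=\mathcal F(\alpha'\times\beta)$.

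The chain selected by $(2)$ depends only on this family and on the image of the boundary. Therefore, by induction on $\dim\beta$,
$$\phi(\alpha\times\beta)=\phi(\alpha'\times\beta)\qquad\text{whenever }\dim\alpha=\dim\alpha'=0.\tag{3}$$

We now show, by induction on the total dimension, that $\phi(\alpha\times\beta)=0$ whenever $\dim\alpha>0$. Up to signs, the boundary of $\alpha\times\beta$ is the sum of $\partial\alpha\times\beta$ and $\alpha\times\partial\beta$. The map $\phi$ vanishes on the second term by the induction hypothesis. It vanishes on the first by the induction hypothesis if $\dim\alpha\ge2$, and by $(3)$ if $\dim\alpha=1$. So the chain $0$ satisfies $(2)$, and it is the one selected. In particular, $\phi(\tau)=0$. $\triangle$

We turn to the main theorems, beginning with the second.

*Proof of Theorem 2.* If $d_i<\infty$, take $Q_i=X_i$. If $d_i=\infty$, embed $X_i$ in a Hilbert cube $Q_i$. Fix $\varepsilon>0$.

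For each $i$, we apply Proposition 1 to the tower of $i$ with some $\varepsilon_i\in\,]0,\varepsilon]$, and call $\delta_i$ the resulting number. We can arrange that
$$\varepsilon_j\le\delta_i\qquad\text{whenever }(j,i)\in E\text{ and }d_j=\infty.\tag{4}$$
Indeed, first treat the vertices of finite capacity, with $\varepsilon_i=\varepsilon$. No cycle consists only of vertices of infinite capacity. So these vertices can then be treated in an order in which each comes after all the vertices that observe it.

Choose a common level, so high that all cells have diameter less than $\varepsilon$ and Proposition 1 provides augmented chain maps
$$\phi_i:\bigotimes_{j\in P(i)}C(Q_j)\longrightarrow C(Q_i)\qquad(i\in N).$$
By Theorem A, for each $j$ there is an augmented chain map
$$\Delta_j:C(Q_j)\longrightarrow\bigotimes_{i:\,(j,i)\in E}C(Q_j)$$
which sends each cell to a linear combination of products of its faces. If nobody observes $j$, this map is the augmentation.

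The target of $\bigotimes_j\Delta_j$ and the domain of $\bigotimes_i\phi_i$ both have one factor $C(Q_j)$ for each arc $(j,i)$. Let $\Pi$ be the chain isomorphism between them which permutes these factors, with the usual signs. Then
$$T=\Big(\bigotimes_i\phi_i\Big)\circ\Pi\circ\Big(\bigotimes_j\Delta_j\Big)$$
is an augmented chain map of the acyclic complex $\bigotimes_iC(Q_i)$ into itself. By Theorem B, some cell $\sigma=\prod_i\sigma_i$ occurs in $T(\sigma)$.

Expanding $T(\sigma)$, we find a face $\tau_{ji}$ of $\sigma_j$ for each arc $(j,i)$, with these two properties:

- for each $j$, the cell $\prod_{i:\,(j,i)\in E}\tau_{ji}$ occurs in $\Delta_j(\sigma_j)$;
- for each $i$, the cell $\sigma_i$ occurs in $\phi_i(\tau^i)$, where $\tau^i=\prod_{j\in P(i)}\tau_{ji}$.

Put $c_{ji}=\dim\tau_{ji}$ and $s_i=\dim\sigma_i$. Since chain maps preserve dimension,
$$\sum_{j:\,(j,i)\in E}c_{ji}\;=\;s_i\;=\sum_{l:\,(i,l)\in E}c_{il}\qquad\text{for all }i.\tag{5}$$
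Thus $c$ is a non-negative integer circulation. Removing one cycle at a time, we decompose it into a list of cycles which uses each arc $(j,i)$ exactly $c_{ji}$ times. Exactly $s_i$ of these cycles pass through $i$. If $d_i<\infty$, then $s_i\le\dim Q_i\le d_i$. So the list is a packing, and consequently
$$\dim\tau^i=s_i\le m_i\qquad\text{for all }i.\tag{6}$$

We claim that $\tau^i\subseteq B(Z_i,\delta_i)$ for every $i$. Let $j\in P(i)$. If $d_j<\infty$, then $\tau_{ji}\subseteq Q_j=X_j$. If $d_j=\infty$ and the claim holds for $j$, then $(6)$, property $(i)$ and $(4)$ give
$$\tau_{ji}\subseteq\sigma_j\subseteq B(X_j,\varepsilon_j)\subseteq B(X_j,\delta_i).$$
So the claim holds for $i$ as soon as it holds for all $j\in P(i)$ of infinite capacity. Since the vertices of infinite capacity carry no cycle, the claim follows by induction.

Property $(i)$ now applies to every $\tau^i$. It gives points $z^i\in Z_i$ such that
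$$\tau^i\subseteq B(z^i,\varepsilon),\qquad\sigma_i\subseteq B(F_i^{s_i}(z^i),\varepsilon).\tag{7}$$

Let $\varepsilon$ tend to $0$ along a sequence. By $(5)$ and $(6)$, there are only finitely many possible circulations. Passing to a subsequence, we may assume that $c$ is constant and that each $\sigma_i$ converges to a point $x_i\in Q_i$. Then both $\tau^i$ and $z^i$ converge to $x_{P(i)}$. Since the graphs are closed, $(7)$ yields $x\in X$ and $x_i\in F_i^{s_i}(x_{P(i)})$.

Finally, suppose that an arc $(j,i)$ with $c_{ji}>0$ is idle at $x$. For small $\varepsilon$, property $(ii)$ then gives $\phi_i(\tau^i)=0$. This is impossible, because $\sigma_i$ occurs in that chain. Hence every arc of the packing is active at $x$. $\triangle$

*Proof of Theorem 1.* Assume $(a_1)$, and consider a game as in $(b_1)$. The best-reply multifunction $F_i:Z_i\to2^{X_i}$ has closed graph, and its values are acyclic below $m_i$. So the constant sequence $F_i^0=\dots=F_i^{m_i}=F_i$ is a tower. The point given by Theorem 2 is an equilibrium.

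Conversely, suppose that $m_p>k_p$ for some $p$. Then there is a packing $\Gamma_1,\dots,\Gamma_r$ consisting of $r=k_p+1$ cycles through $p$. Define $L_i$ and $x^-_{i,l}$ as in Remark 2. Let $X_p$ be the closed Euclidean unit ball of ${\bf R}^r$, and let $X_i=[-1,1]^{L_i}$ for $i\ne p$. This family is admissible. Put
$$u_p=\sum_{l=1}^r(x_{p,l}-x^-_{p,l})^2,\qquad u_i=-\sum_{l\in L_i}(x_{i,l}-x^-_{i,l})^2\quad(i\ne p).$$

Each player $i\ne p$ has a unique best reply, which is to copy his predecessors. Put $z=(x^-_{p,l})_l$. The best-reply set of $p$ is $\{-z/\|z\|\}$ if $z\ne0$, and it is the sphere $S^{k_p}$ if $z=0$. In both cases it is acyclic below $k_p$.

At an equilibrium, copying along the cycles would give $z=x_p$, and hence $u_p=0$. But the maximum of $u_p$ over $X_p$ is at least $1$. So there is no equilibrium. $\triangle$

The conclusion about active arcs was not used in Theorem 1. Our first application shows that, when all capacities are finite, the feedback can be measured separately at each point.

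**THEOREM 3.** - *Consider a network with finite capacities, an admissible family $(X_i)$, and multifunctions $F_i:Z_i\to2^{X_i}$ with closed graphs and non-empty values. For $x\in X$, let $m_i(x)$ be the feedback number of $i$ in the network formed by the arcs which are active at $x$. Assume that, for all $x$ and $i$, the set $F_i(z)$ is acyclic below $m_i(x)$ for every $z$ in some neighbourhood of $x_{P(i)}$.*

*Then there is $x\in X$ such that $x_i\in F_i(x_{P(i)})$ for all $i$.*

PROOF. Let $O_i^q$ be the interior of the set of all $z\in Z_i$ for which $F_i(z)$ is acyclic below $q$. Put $F_i^q=F_i$ on $O_i^q$, and $F_i^q=X_i$ elsewhere. Since the sets $O_i^q$ are open and decrease with $q$, and $X_i$ is contractible, this defines a tower.

If $F_i$ does not depend on the $j$-th coordinate in a product of open sets, then neither does membership in $O_i^q$ there. So an arc which is idle for $F_i$ is also idle for the tower. The point and the packing given by Theorem 2 therefore satisfy $s_i\le m_i(x)$. Hence $x_{P(i)}\in O_i^{s_i}$, and $x_i\in F_i(x_{P(i)})$. $\triangle$

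The next application concerns many real parameters and has no hypothesis on feedback. Let $X_1,\dots,X_n$ be non-empty compact metric spaces, and let $Y=I_1\times\dots\times I_\ell$ be a product of compact intervals. Let $g=(g_1,\dots,g_\ell):\prod_iX_i\to Y$ be continuous.

Denote by $\gamma_{ij}$ the maximum of $|g_j(x)-g_j(x')|$ over all $x,x'$ differing only in the $i$-th coordinate. The largest total influence of one variable is
$$\gamma=\max_{1\le i\le n}\ \sum_{j=1}^\ell\gamma_{ij}.$$

**THEOREM 4.** - *Let $X_i$, $Y$, $g$ and $\gamma$ be as above, and let $k\ge0$ be an integer. For each $i$, let $F_i:Y\to2^{X_i}$ have closed graph and values acyclic below $k$.*

*Then there exist $y\in Y$ and $x\in\prod_iF_i(y)$ such that*
$$\|g(x)-y\|_\infty\le\frac{2\gamma}{k+1}.$$

The counting step below is modelled on that of Beck and Fiala ([2]), whose method applies to additive $g$. An analogous sparse question for the discrepancy of non-additive set functions was raised in [9]. We do not treat it here.

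PROOF. Fix $\rho>2\gamma/(k+1)$. By compactness, it suffices to obtain the estimate with $\rho$ on the right-hand side.

Let $\hat X_i$ be the cone obtained from $X_i\times[0,1]$ by collapsing $X_i\times\{1\}$, and write its points as $[x_i,h]$. Fix $p_i\in X_i$. Define $\hat g_j:\prod_i\hat X_i\to I_j$ by
$$\hat g_j\big(([x_i,\theta_i])_i\big)=\int g_j\ d\bigotimes_{i=1}^n\big((1-\theta_i)\delta_{x_i}+\theta_i\delta_{p_i}\big),$$
where $\delta_x$ is the Dirac measure at $x$. This function is well defined and continuous. Changing one variable at a time, we get
$$\big|\hat g_j\big(([x_i,\theta_i])_i\big)-g_j(x)\big|\le\sum_i\gamma_{ij}\theta_i.\tag{8}$$
Let $H(t)$ be $\{0\}$, $[0,1]$ or $\{1\}$, according as $t<0$, $t=0$ or $t>0$.

Consider the network with vertices $a_1,\dots,a_n$, $b_1,\dots,b_\ell$, $e_1,\dots,e_\ell$ and arcs
$$(e_j,a_i),\qquad(a_i,b_j),\qquad(e_j,b_j),\qquad(b_j,e_j)\qquad(1\le i\le n,\ 1\le j\le\ell).$$
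The vertices $e_j$ have capacity $2$, and the others have infinite capacity. Every cycle contains some $e_j$, so the feedback numbers are finite. The spaces and towers are as follows.

- At $a_i$, the space is $\hat X_i$, with variable $[x_i,h_i]$. The $q$-th value is $F_i(y)\times\{0\}$ for $q\le k$, and the cone over $F_i(y)$ for $q>k$.
- At $b_j$, the space is $\prod_i\hat X_i$, with variable $v_j$. We denote by $\theta_{ij}$ the height of the $i$-th component of $v_j$. For every $q$, the value is
$$\prod_i\big\{[x_i,\theta]:\theta\in H(h_i-w_j)\big\}.$$
- At $e_j$, the space is $I_j\times[0,\frac12]$, with variable $(y_j,w_j)$. For every $q$, the value is
$$\{\hat g_j(v_j)\}\times\tfrac12H\Big(\sum_i\gamma_{ij}\theta_{ij}-\rho\Big).$$

The value at $b_j$ is well defined when $h_i=1$, because $w_j\le\frac12$. All the graphs are closed. The values at $b_j$ and $e_j$ are products of points and arcs, and cones are contractible. So these are indeed towers.

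If $h_i>w_j$, the $i$-th factor of the value at $b_j$ is locally constant, equal to the vertex of the cone. Hence the arc $(a_i,b_j)$ is idle whenever $h_i>w_j$.

Take the point and the packing given by Theorem 2, and put
$$w=\max_jw_j,\qquad J=\{j:w_j=w\},\qquad M=\{i:h_i>0,\ h_i\ge w\}.$$
Let $i\in M$. Since $h_i>0$, at least $k+1$ cycles of the packing pass through $a_i$. Each of them leaves $a_i$ by an active arc $(a_i,b_j)$. For such an arc, $w_j\ge h_i\ge w$, so that
$$j\in J\qquad\text{and}\qquad h_i=w.\tag{9}$$
The cycle then goes on to $e_j$. A cycle enters $b_j$ at most once, and at most two cycles pass through $e_j$. Therefore
$$(k+1)|M|\le2|J|.\tag{10}$$

Suppose that $w>0$. For $j\in J$, the condition at $e_j$ gives $\sum_i\gamma_{ij}\theta_{ij}\ge\rho$. Moreover, $\theta_{ij}>0$ implies $h_i\ge w_j=w$, that is, $i\in M$. Summing over $j\in J$ and using $(10)$, we obtain
$$\rho|J|\le\sum_{i\in M}\sum_{j\in J}\gamma_{ij}\le\gamma|M|\le\frac{2\gamma}{k+1}|J|.$$
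This contradicts the choice of $\rho$.

So $w=0$, and $(9)$ shows that $M$ is empty. Thus all the $h_i$ vanish, and $x_i\in F_i(y)$ for every $i$. Since $w_j=0$, the condition at $e_j$ gives $y_j=\hat g_j(v_j)$ and $\sum_i\gamma_{ij}\theta_{ij}\le\rho$. By $(8)$, we conclude that $|y_j-g_j(x)|\le\rho$ for every $j$. $\triangle$

**REMARK 3.** - For every $k$, the constant in Theorem 4 is optimal up to a factor of $4$. Take $n=1$ and $Y=[-1,1]^{k+1}$. Let $X_1$ be the boundary of $Y$, and let $g$ be the inclusion. Put $F_1(y)=\{-y/\|y\|_\infty\}$ for $y\ne0$, and $F_1(0)=X_1$. Then $\gamma=2(k+1)$, while $\|g(x)-y\|_\infty\ge1$ whenever $x\in F_1(y)$.

The case $k=0$ requires nothing of the shape of the values, and it gives the following result.

**THEOREM 5.** - *Let $X_i$, $Y$, $g$ and $\gamma$ be as in Theorem 4. Suppose that the payoff of player $i$ is $u_i(x_i,g(x))$, where $u_i:X_i\times Y\to{\bf R}$ is continuous and is $L$-Lipschitz in the second variable for the norm $\|\cdot\|_\infty$.*

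*Then there is $x\in\prod_iX_i$ at which no player can gain more than $5L\gamma$ by changing his own strategy.*

PROOF. Let $F_i(y)$ be the set of global maxima of $u_i(\cdot,y)$. Take $x$ and $y$ from Theorem 4, with $k=0$. If $x'$ differs from $x$ only in the $i$-th coordinate, then $\|g(x')-y\|_\infty\le3\gamma$. Hence
$$u_i(x_i',g(x'))\le u_i(x_i',y)+3L\gamma\le u_i(x_i,y)+3L\gamma\le u_i(x_i,g(x))+5L\gamma.\qquad\triangle$$

For one aggregate and two strategies per player, an estimate of this type is due to Kearns and Mansour ([10]). The results of [11] concern additive aggregates. The bound of [1], for general Lipschitz games, is expressed through pairwise influences and grows with the number of players.

**REMARK 4.** - We end with the question asked in Remark 2 of [13]. Let $D$ be a compact convex set in a real inner product space, and let $f:\bigcup_{\lambda\in{\bf R}}\lambda D\to D$ be continuous. Suppose that there are numbers $\alpha$ and $c$, with $\inf\|f\|<c<\|f(0)\|$, such that:

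$(a)$ $\langle x,f(x)\rangle=\alpha$ implies $\|f(x)\|<c$;

$(b)$ $f(x)\ne0$ and $c^2\langle x,f(x)\rangle=\alpha\|f(x)\|^2$ imply $\|f(x)\|\ge c$.

When $0\notin D$, Theorem 3 of [13] asserts that the solution set of $x=\lambda f(x)$ is disconnected for some $\lambda$. The question is whether this remains true when $0\in D$. It does, but only because the hypotheses can never hold together, whether or not $0\in D$.

Indeed, put $\xi(y)=\alpha y/\max\{c^2,\|y\|^2\}$ for $y\in D$. By Schauder's theorem, there is $y\in D$ with $f(\xi(y))=y$. Put $x=\xi(y)$. If $\|y\|\ge c$, then $\langle x,f(x)\rangle=\alpha$, which contradicts $(a)$. If $\|y\|<c$, then $c^2\langle x,f(x)\rangle=\alpha\|f(x)\|^2$, and $y\ne0$ because $f(0)\ne0$. This contradicts $(b)$. The same argument applies to Theorem 4 of [13], with $D$ a ball containing the range of $f$. The minimax theorems of that paper are not affected.

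&nbsp;

**References**

[1] Y. AZRIELI and E. SHMAYA, *Lipschitz games*, Math. Oper. Res., **38** (2013), 350-357.

[2] J. BECK and T. FIALA, *"Integer-making" theorems*, Discrete Appl. Math., **3** (1981), 1-8.

[3] E. G. BEGLE, *The Vietoris mapping theorem for bicompact spaces*, Ann. of Math., **51** (1950), 534-543.

[4] M. BLAGOJEVIĆ and C. SCHÜTTE, *Topology of the generalized Nash equilibrium problem*, arXiv:2507.03753.

[5] R. S. DATTA, *Finding all Nash equilibria of a finite game using polynomial algebra*, Econom. Theory, **42** (2010), 55-96.

[6] G. DEBREU, *A social equilibrium existence theorem*, Proc. Nat. Acad. Sci. U.S.A., **38** (1952), 886-893.

[7] S. EILENBERG and D. MONTGOMERY, *Fixed point theorems for multi-valued transformations*, Amer. J. Math., **68** (1946), 214-222.

[8] L. GÓRNIEWICZ, *Topological fixed point theory of multivalued mappings*, second edition, Springer, 2006.

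[9] A. HOLLENDER, P. MANURANGSI, R. MEKA and W. SUKSOMPONG, *Discrepancy beyond additive functions with applications to fair division*, arXiv:2509.09252.

[10] M. KEARNS and Y. MANSOUR, *Efficient Nash computation in large population games with bounded influence*, Proceedings of UAI 2002; arXiv:1301.0577.

[11] K. LIU, N. OUDJANE and C. WAN, *Approximate Nash equilibria in large nonconvex aggregative games*, arXiv:2011.12604.

[12] J. R. MUNKRES, *Elements of algebraic topology*, Addison-Wesley, 1984.

[13] B. RICCERI, *Minimax theorems in a fully non-convex setting*, arXiv:1812.06826.

[14] R. M. STARR, *Quasi-equilibria in markets with non-convex preferences*, Econometrica, **37** (1969), 25-38.
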